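# The Price of Not Knowing Who Is Privileged: Random Link Recommendations in Large Professional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When people choose professional contacts strategically, those with opportunities to spare trade them among themselves. Dwork, Hays, Hu, Immorlica and Perdomo (2025) showed that a platform able to tell two very unequal groups apart can counter this by recommending cross-group links. We determine how much such knowledge is worth in their model, for arbitrarily heterogeneous populations and every positive link cost.

Suppose the population is large, nobody has more than $C$ spare opportunities, and everybody receives $k$ recommendations. Up to an additive error of $O(C/\sqrt k)$ per capita, the worst equilibrium under uniformly random recommendations has at least 85.3% of the employment, and 75% of the welfare, of the best equilibrium that a fully informed platform can induce. With the same error, every group comprising a share $a\le 3/4$ of the population gets at least $a$ times the employment that a platform devoted to that group could give it. The employment guarantees are sharp, and no constant-factor guarantee holds when $k=C$. Finally, a platform that can sell enough random introductions comes arbitrarily close to every network of large minimum degree, both in welfare and in the employment of the worst-off, with no information about its users.

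## 1 Introduction

Job opportunities travel along professional ties, and ties require mutual consent. Someone with many leads to offer can therefore insist on contacts who offer as much in return. Dwork et al. (2025) showed that this alone can make a networking platform amplify inequality. They also proposed a remedy: if the platform recommends links between a privileged and a sufficiently unprivileged group, inequality falls and welfare rises.

The remedy asks the platform to know who is privileged. Privilege is hard to observe, does not come in two levels, and may be correlated with attributes that the platform is not permitted to use. Showing that one policy beats another also leaves open how far either is from the best policy. We therefore ask: *how much of what a fully informed platform can achieve is available to a platform that knows nothing?*

There is reason to expect the answer to be "very little". Recommendations change the links that users form for themselves. An informed platform might use a few well-placed recommendations to stop the privileged from networking, and so release far more opportunities than the recommendations themselves carry. We show that this can happen when recommendations are few, making information worth an unbounded factor. Our main result is that it cannot happen when recommendations are many, and that information is then worth a small constant factor, which we determine for employment.

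**Our contributions.** We use the model of Dwork et al. (2025), but let each individual have their own opportunity distribution, with at most $C$ spare opportunities. The distributions need not be ordered, the link cost is any positive number, and the population size $n$ is large. The first two results compare any equilibrium under $k$ random recommendations per person with any equilibrium under any other choice of $k$ recommendations per person. They have additive error $O(Cn/\sqrt k)$, so they are informative when $k\gg C^2$.

1. *Employment* (Theorems 4.1 and 4.3). Random recommendations give every group of share $a$ at least a fraction
$$\alpha(a)=\inf_{0<b\le 1,\ t>0}\ \frac{1-be^{-abt}}{1-be^{-t}}\tag{1}$$
of its best attainable employment. No uninformed platform can guarantee more. For the whole population, $0.853\le\alpha(1)<0.854$. For $a\le 3/4$ we have $\alpha(a)=a$, and even an informed platform cannot guarantee more to all such groups at once.

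2. *Welfare* (Theorem 5.1). For utility net of link costs, the corresponding fraction is at least $3a/4$.

3. *Prices in place of information* (Theorem 5.2). Suppose the platform may charge for random introductions and make as many as it needs. A budget-balanced tariff then matches any network of minimum degree $k$, both in total welfare and in the employment of the $m$ worst-off individuals for every $m$. The per capita error is arbitrarily close to $C/k$.

Proposition 4.4 shows that some lower bound on $k$ in terms of $C$ is necessary. We also answer the existence question of Dwork et al. (2025) for large groups of even size: their game has an equilibrium for all values of the remaining parameters (Proposition 3.3).

**Related work.** Strategic formation of job contact networks was studied by Calvó-Armengol (2004). The game used here is due to Dwork et al. (2024), who showed that linked individuals offer each other similar benefits. Our Lemma 3.1 is a multiplicative version of their clique argument. Dwork et al. (2025) added recommendations and analyzed two groups, mainly in a regime where the unprivileged form no links of their own. They list richer populations, imperfect information and search costs as open directions. Neither paper compares a recommendation policy with the optimal one. Bolte et al. (2020) study inequality and affirmative action under referrals when homophily is exogenous.

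Optimal targeting in network games is studied by Galeotti et al. (2020) and, with endogenous links, by Dasaratha and Shah (2026). Our question is closer in spirit to Akbarpour et al. (2018), who compare random with optimal seeding, to Brown and Patange (2020), who study interventions with limited knowledge of the graph, and to Perdomo (2023), who compares better prediction with wider access. In those three settings no network re-forms in response to the intervention. Controlling that response is the main step here.

The tariff in Theorem 5.2 applies the proportional allocation rule of Kelly (1997). Models in which people choose how much to socialize, but not with whom, appear in Golub and Livne (2010), Cabrales et al. (2011) and Galeotti and Merlino (2014).

**Organization of the paper.** Section 2 sets up the game and Section 3 compares equilibria across policies. Section 4 treats guarantees for groups, Section 5 treats welfare, and Section 6 lists open questions. Proofs are in the appendices.

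## 2 Model

A *population* consists of individuals $i\in[n]$ who receive independent random numbers $X_i\in\{0,\dots,C+1\}$ of exogenous opportunities, where $C\ge1$. Each can use one. Write $p_i=\Pr[X_i=0]$ and $\mu_i=\mathbb E(X_i-1)^+$, and let $\bar\mu$ be the average of the $\mu_i$.

Spare opportunities are passed to distinct, uniformly random neighbors, and any left over are lost. An individual of degree $d$ thus passes one to a given neighbor with probability
$$q_i(d)=\mathbb E\min\{(X_i-1)^+/d,\,1\}.$$
This is nonincreasing in $d$, and equals $\mu_i/d$ for $d\ge C$.

A *$k$-policy* is a $k$-regular graph $Q$ of recommended links. These are free and never hurt their endpoints, so we take them to be accepted. Individuals then form a network $E\supseteq Q$. Links in $E\setminus Q$ are *organic* and cost each endpoint $\gamma>0$.

Let $N_i$ and $Q_i$ be the neighborhoods of $i$ in $E$ and $Q$. Put $d_i=|N_i|$ and $m_i=d_i-k$, and call $x_i=q_i(d_i)$ the *offer* of $i$. The *risk*, *employment* and *utility* of $i$ are
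$$R_i=p_i\prod_{j\in N_i}(1-x_j),\qquad w_i=1-R_i,\qquad u_i=w_i-\gamma m_i.$$
A *group* is any nonempty $S\subseteq[n]$, and its *share* is $|S|/n$. We write $w_S$ and $u_S$ for sums over $S$. Thus $w_{[n]}$ is the expected number of opportunities used and $u_{[n]}$ is utilitarian welfare.

A network is an *equilibrium* (defection-free pairwise Nash) if:

- **(a)** there is no unlinked pair $i,j$ each of whom strictly gains by adding the link $ij$ while dropping some, possibly none, of their own links;
- **(b)** nobody strictly gains by dropping a link.

In (a), $i$ values the new link at the offer $q_j(d_j+1)$, as in the original definition.

Let $R_i^{-j}$ denote $R_i$ with the factor for $j$ omitted. Condition (b) says that $R_i^{-j}x_j\ge\gamma$ for every organic neighbor $j$. The left side is the probability that $j$ is the only source of an opportunity for $i$. These events are disjoint, so $m_i\le1/\gamma$.

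We prove our guarantees for a larger class of networks, which is nonempty in every large population. A *$\delta$-equilibrium* is a network with $m_i\le 1/\gamma$ for all $i$, in which (a) and (b) hold for individuals outside a set $Z$ of size at most $\delta n$, with "strictly gains" replaced by "gains more than $\delta\gamma$". Every equilibrium is a $\delta$-equilibrium.

A $k$-policy is *mixing* if all its adjacency eigenvalues except the largest have absolute value at most $2\sqrt k$. By the theorem of Friedman (2008), for fixed $k\ge3$ a uniformly random $k$-regular graph is mixing with probability tending to one as $n\to\infty$. This is the only property of random recommendations that we use, so one mixing graph works for all populations of its size.

Throughout, $O(\cdot)$ hides only absolute constants.

## 3 Equilibrium properties

Almost everyone trades with partners whose offers match their own, and stops when one more such partner is not worth the cost.

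**Lemma 3.1.** *Fix $k\ge C$ and $\gamma,\zeta>0$, and let $\rho=1+1/k$. If $n$ is large enough and $\delta$ small enough in terms of these parameters, then in every $\delta$-equilibrium under every $k$-policy, all but $\zeta n$ individuals $i$ are typical, meaning that $R_ix_i\le\rho^3\gamma$ and every organic neighbor $j$ of $i$ satisfies*
$$p_j>0,\qquad \rho^{-3}x_i\le x_j\le\rho^3x_i,\qquad R_i^{-j}x_j\ge\gamma/\rho.$$

For $k\ge C$, split the spare opportunities of $i$ according to the kind of link they cross:
$$h_i=m_ix_i,\qquad o_i=kx_i,\qquad h_i+o_i=\mu_i.$$
By Lemma 3.1, the amount $h_i$ sent over organic links comes back almost in full. The amount $o_i$ is redistributed by the platform. Let
$$z_i=\sum_{j\in Q_i}x_j,\qquad \beta=\frac1n\sum_i o_i=\frac1n\sum_i z_i$$
be the inflow to $i$ over recommended links and its average.

All of these quantities depend on the policy. The next lemma nevertheless describes an equilibrium under *any other* policy in terms of them. Primes refer to the second network.

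**Lemma 3.2.** *Fix $k\ge2C^2$ and $\gamma>0$, and let $\varepsilon=C^2/k$. There are $n_0$ and $\delta_0>0$, depending only on $C,k,\gamma$, with the following property. Let $E,E'$ be $\delta_0$-equilibria under any two $k$-policies for the same population of size $n\ge n_0$. Then there are $t_i\ge0$ with*
$$\sum_it_i\le n\beta+O(\varepsilon n)\tag{2}$$
*such that all but $2n/k$ individuals satisfy*
$$R_i=p_ie^{-h_i-z_i+O(\varepsilon)},\qquad R_i'=p_ie^{-h_i-t_i+O(\varepsilon)},\tag{3}$$
$$\gamma m_i=h_iR_ie^{O(\varepsilon)},\qquad \gamma m_i'\ge h_iR_i'-o_i(R_i-R_i')^+-O(\varepsilon)(1+o_i).\tag{4}$$

The point is that the same $h_i$ appears in both halves of (3), and that $t_i$ is nonnegative. However users rewire, changing the policy can only redistribute the $n\beta$ opportunities that already crossed recommended links. To make someone share more, the platform must get them to drop organic links, and they will do so only if they are made at least as secure as before.

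We close the section with existence, which needs no relation between $k$ and $C$.

**Proposition 3.3.** *Fix $k\ge0$ and $\gamma>0$.*

*(a) For every $\delta>0$ and all $n$ large enough in terms of $k,\gamma,\delta$, every population has a $\delta$-equilibrium under every $k$-policy.*

*(b) Suppose the population is partitioned into classes of identical individuals, each of even size at least $2(k+1/\gamma)+4$. Suppose the number of recommendations an individual has into each class depends only on their own class. Then an exact equilibrium exists.*

Part (b) covers the two-group policies of Dwork et al. (2025) for all opportunity distributions and link costs. Their existence result requires that the unprivileged form no organic links.

## 4 Inequality analysis

### 4.1 Random recommendations give every group its share.

An uninformed platform cannot know which groups need protection. We therefore consider all groups at once, and compare each with the outcome it would get if an informed platform served it alone.

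**Theorem 4.1.** *Fix $C,k\ge1$ and $\gamma>0$. Let $n$ be large enough and $\delta$ small enough in terms of these parameters. In any population, let $E$ be a $\delta$-equilibrium under a mixing $k$-policy and $E'$ a $\delta$-equilibrium under any $k$-policy. Then every group $S$, of share $a$, satisfies*
$$w_S(E)\ \ge\ \alpha(a)\,w_S(E')-O\!\left(Cn/\sqrt k\right).$$
*The function $\alpha$ of (1) satisfies $\alpha(a)=a$ for $a\le3/4$, $\alpha(a)\ge0.853\,a$ for all $a\le 1$, and $\alpha(1)\le(2+\sqrt2)/4<0.854$.*

A mixing policy gives almost everyone an inflow close to $\beta$. By Lemma 3.2, the most an informed platform can do is to redirect that flow to the members of $S$ who need it. Diminishing returns limit the gain.

The same equal inflow puts a floor under every large group.

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1, every group satisfies*
$$u_S(E)\ge|S|\left(1-\exp\left(-\frac{k\gamma}{1+k\gamma}\,\bar\mu\right)\right)-O\!\left(Cn/\sqrt k\right).$$

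Suppose $k\gamma$ and $\bar\mu$ are bounded below and $k/C^2$ is large enough. Then the ratio of average utilities between two groups of fixed share is bounded, however large the exogenous ratio is. In this regime, reducing extreme inequality does not require an inequality-aware platform.

### 4.2 The guarantees cannot be improved.

We model an uninformed platform as a distribution over $k$-policies that is fixed before the population is chosen.

**Theorem 4.3.** *Fix $\gamma,\xi>0$ and a rational $a\in(0,1]$. There are $C$ and $c>0$ such that the following hold for all large $k$ and infinitely many $n$.*

*(a) For every distribution over $k$-policies $Q$, there are a population and a group $S$ of share $a$ with*
$$\mathbb E\,w_S(Q)\le(\alpha(a)+\xi)\max_{Q'}w_S(Q').$$

*(b) If $a<1$, there is a population in which every $k$-policy $Q$ leaves some group $S$ of share $a$ with*
$$w_S(Q)\le(a+\xi)\max_{Q'}w_S(Q').$$

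*In these populations the unique equilibrium under each policy is the policy itself, and the maxima, taken over $k$-policies, are at least $cn$.*

The proof of (a) applies even if the platform knows how many individuals have each distribution. Part (b) applies to informed platforms. For groups of share at most $3/4$, then, information does not improve the worst-case simultaneous guarantee at all.

The picture changes when some individuals can supply all their recommended contacts with certainty.

**Proposition 4.4.** *Let $k=C\ge2$ and $0<\gamma\le4^{-3k}/(7k)$, and let $\delta>0$ be small enough. For infinitely many $n$ and every distribution over $k$-policies, there is a population in which the total employment of the best $\delta$-equilibrium has expectation at most $5n/k$. In the same population, some $k$-policy has a unique equilibrium, with welfare at least $n/2$.*

The informed platform in this example recommends the most privileged to the next most privileged. The latter stop networking, and their spare opportunities flow to everyone else.

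## 5 Social welfare analysis

Targeting has a second benefit that employment does not capture: it can save users the cost of organic links. The next theorem bounds the two benefits together.

**Theorem 5.1.** *Under the hypotheses of Theorem 4.1, every group $S$, of share $a$, satisfies*
$$u_S(E)\ \ge\ \tfrac34\,a\,u_S(E')-O\!\left(Cn/\sqrt k\right).$$

Taking $S=[n]$ gives three quarters of the optimal equilibrium welfare, up to the error term.

Inaction has no such guarantee. Suppose a share $1/(C+1)$ of the population always receives $C+1$ opportunities and the rest receive none. No organic links form. With no recommendations, or only same-class recommendations, welfare is $n/(C+1)$. Under a mixing policy $\beta=C/(C+1)$, and average welfare is $1-\beta e^{-\beta}\ge1-1/e$, up to $O(C/\sqrt k)$.

The remaining loss arises because everyone gets the same inflow, whether or not they need it. The platform can remove this loss by letting users choose how many introductions to get, though not with whom. This takes us beyond $k$-policies. In the *introduction game* with parameters $k_0,\tau,L$:

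1. Each individual chooses a payment $s_i\in[\tau,1]$, and everyone is refunded the average payment $\bar s$.
2. The platform recommends a fixed $k_0$-regular graph and, in addition, each pair $ij$ independently with probability $Ls_is_j/n$.
3. Individuals may form organic links as before.

We take $k_0>C/\gamma$. All offers are then below $\gamma$, so the recommended graph is the unique equilibrium of step 3. The payoff of $i$ is therefore $\mathbb Ew_i-s_i+\bar s$. A *$\tau$-Nash equilibrium* is a profile of payments from which nobody can gain more than $\tau$ by deviating.

**Theorem 5.2.** *For all $C$ and $\gamma,\xi>0$ there are $k_0,\tau,L,n_0$ such that the following holds in every population of size $n\ge n_0$. The introduction game has a $\tau$-Nash equilibrium. In each one, for every $k\geq 1$, every network $E'$ of minimum degree at least $k$, and every $m\le n$,*
$$\min_{|S|=m}\mathbb E\,w_S\ \ge\ \min_{|S|=m}w_S(E')-(\xi+C/k)\,n.$$
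*In particular, total payoff is at least the total employment of $E'$, and hence its welfare, minus $(\xi+C/k)n$.*

The network $E'$ need not be regular or stable. It could be imposed by an informed planner who pays nothing for links and cares only about the worst-off $m$ people. Among networks of large minimum degree, efficiency and equity of employment are thus essentially compatible, and one anonymous tariff attains both. The equity statement concerns employment and not payoffs net of payments, since those in greater need buy more introductions.

## 6 Discussion and future work

With many recommendations per person, most of what a platform can achieve requires only that its recommendations ignore the sorting that users do for themselves. Three questions remain.

**The welfare constant.** The best constant for total utility lies between $3/4$ and $0.854$, by Theorems 5.1 and 4.3. We have not determined it.

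**Few recommendations.** Information is worth a bounded factor for $k\gg C^2$, up to the additive error, and an unbounded factor for $k=C$. We do not locate the transition.

**Small groups.** Our errors are proportional to $n$, so the guarantees concern groups of constant share. They say nothing about the single worst-off individual.

## Appendix A: Preliminaries

Let $k\ge C$ and let $A$ be the adjacency matrix of a mixing policy. Then $z=Ao/k$, so $\|z-\beta\mathbf 1\|_2\le2\|o\|_2/\sqrt k$. Since $\|o\|_2^2\le C\beta n\le C^2n$, Cauchy–Schwarz gives
$$\sum_i|z_i-\beta|\le\frac{2Cn}{\sqrt k},\qquad\sum_io_i|z_i-\beta|\le\frac{2C\beta n}{\sqrt k}.\tag{5}$$

For $x_j\in[0,1]$ with sum $\lambda$, the inequalities $1-x^2\le(1-x)e^x\le1$ and $\lambda e^{-\lambda}\le 1$ give
$$e^{-\lambda}-\max_jx_j\le\prod_j(1-x_j)\le e^{-\lambda}.\tag{6}$$

**Lemma A.1.** *The function $\alpha$ has the properties stated in Theorem 4.1.*

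*Proof.* Taking $b=1$ and $t\to0$ in (1) gives $\alpha(a)\le a$. Taking $b=1/2$ and $e^{-t/2}=2-\sqrt2$ gives $\alpha(1)\le(2+\sqrt2)/4$. The numerator in (1) is concave in $a$ and nonnegative at $a=0$, so $\alpha(a)/a$ is nonincreasing. It remains to prove $\alpha(a)\ge c$ for $(a,c)=(3/4,3/4)$ and $(a,c)=(1,0.853)$.

We must show that
$$F(b,t)=b(e^{-abt}-ce^{-t})\le1-c\quad\text{on }[0,1]\times[0,\infty).$$
This is clear if $b=0$ or $t=0$. For $b=1$ it follows from $1-e^{-at}\ge a(1-e^{-t})$ and $c\le a$. Also $F\le1/(eat)$, which tends to zero as $t\to\infty$. So if the bound fails, it fails at an interior critical point.

Put $s=ab$. At a critical point, $se^{-st}=ce^{-t}=(1-st)e^{-st}$. Hence $st=1-s$ and
$$c=\psi(s):=se^{(1-s)^2/s},\qquad aF=g(s):=s(1-s)e^{s-1}.$$
Both $g'$ and $-\psi'$ have the sign of $1-s-s^2$, so $g\le g\big((\sqrt5-1)/2\big)<0.162$.

In the first case this gives $F<0.216<1/4$. In the second, $\psi(0.4715)<0.8527$ and $\psi(0.8)<0.842$, so $s\notin[0.4715,0.8]$. Thus $F\le\max\{g(0.4715),g(0.8)\}<0.147$. ∎

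The next inequality charges an individual's gain from targeting to the inflow they take and the outflow they provide.

**Lemma A.2.** *For each $\beta\ge0$ there are $\theta,\eta\ge0$ with $\theta+\eta\le1$ and the following property. For $p\in[0,1]$ and $h,o,t\ge0$, put $r=pe^{-h-\beta}$, $r'=pe^{-h-t}$ and*
$$U=1-(1+h)r,\qquad U'=1-r'-\big(hr'-o(r-r')^+\big)^+.$$
*Then $\frac34U'-U\le e^{-\beta}\big[\theta(t-\beta)+\eta(o-\beta)\big]$.*

*Proof.* Put $v=e^{\beta-t}$ and
$$G=e^{-h}\Big[1+h-\tfrac34v-\tfrac34\big(hv-o(1-v)^+\big)^+\Big].$$
The claim is equivalent to
$$pG\le\tfrac14e^\beta-\theta\log v+\eta(o-\beta).\tag{7}$$

*Step 1: eliminating $h$.* If $v\ge1$, then $G=e^{-h}(1+h)(1-\frac34v)\le\max\{0,1-\frac34v\}$.

If $v<1$, put
$$\omega(v)=\tfrac34v-\frac{\eta v}{1-v}\le\Big(\sqrt{3/4}-\sqrt\eta\Big)^2,$$
where the bound is AM–GM applied to $\frac34(1-v)+\eta/(1-v)$. For $h\ge o(1-v)/v$, the bracket in $G$ is affine in $h$ and at least as large as its slope, so $G$ is nonincreasing in $h$. We may thus assume $o\ge hv/(1-v)$. Then
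$$G-\eta o\le e^{-h}\big(1+h-\tfrac34v\big)-\frac{\eta hv}{1-v}.$$
The derivative of the right side in $h$ is $e^{-h}(\frac34v-h)-\eta v/(1-v)$, which is at most $(\omega(v)-h)^+$. Integrating from $0$ gives
$$G-\eta o\le1-\tfrac34v+\tfrac12(\omega(v)^+)^2.$$

Set $\omega(v)=0$ for $v\ge1$, and let
$$M=\sup_{v>0}\Big[1-\tfrac34v+\theta\log v+\tfrac12(\omega(v)^+)^2\Big].$$
We have shown that $pG\le\max\{0,\,M-\theta\log v+\eta o\}$. Since $\log v\le\beta$, inequality (7) follows if
$$(\theta+\eta)\beta\le\tfrac14e^\beta\qquad\text{and}\qquad M+\eta\beta\le\tfrac14e^\beta.\tag{8}$$

*Step 2: $\beta\le0.35$.* Take $\theta=3/4$ and $\eta=1/4$. The first condition holds because $e^\beta/\beta$ decreases on $(0,1]$ and $e^{0.35}/4>0.354$.

Here $\omega(v)>0$ only if $v<2/3$, and then
$$\tfrac12\omega(v)^2<0.01<0.05<\tfrac34(v-1-\log v).$$
Hence $M=1/4$, and the second condition reads $1+\beta\le e^\beta$.

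*Step 3: $\beta>0.35$.* Take $\theta=0.575$ and $\eta=0.1$. The first condition holds because $0.675<e/4$ and $e^\beta\ge e\beta$. Moreover,
$$M\le1-\theta+\theta\log\tfrac{4\theta}3+\tfrac12\Big(\sqrt{3/4}-\sqrt{0.1}\Big)^4<0.2723+0.0457=0.318.$$
So the second condition holds at $\beta=0.35$. Its right side grows faster than its left, so it holds for all larger $\beta$. ∎

## Appendix B: Deferred proofs

### B.1 Deferred proofs for Section 3

**Proof of Lemma 3.1.** Take $\delta\le1/(k+1)$. Every $i\notin Z$ and every organic neighbor $j$ of $i$ satisfy
$$R_i^{-j}x_j\ge(1-\delta)\gamma\ge\gamma/\rho.\tag{9}$$
Call $i\notin Z$ *eager* if $R_ix_i>\rho^3\gamma$, or if $x_i>\rho^3x_\ell$ for some organic neighbor $\ell$. In either case $x_i>\gamma$.

Let $i$ be eager, and let $j$ be a non-neighbor with $x_j\ge x_i/\rho$. Since $d_j\ge k\ge C$, the offer $y=q_j(d_j+1)$ is at least $x_j/\rho\ge x_i/\rho^2$. In the first case, $i$ gains $R_iy-\gamma>\gamma/k$ by adding $j$. In the second, replacing $\ell$ by $j$ gains
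$$R_i^{-\ell}(y-x_\ell)>R_i^{-\ell}x_\ell/k\ge\gamma/(k+1).$$
Either gain exceeds $\delta\gamma$. So two eager individuals whose offers are within a factor $\rho$ must already be linked.

Cover $(\gamma,1]$ by finitely many intervals whose endpoints have ratio $\rho$. The eager individuals with offers in one interval form a clique, of size at most $k+1/\gamma+1$. The number of eager individuals is thus bounded by some $N_0(k,\gamma)$.

Exclude $Z$, the eager individuals, and all their organic neighbors. This removes at most $(1+1/\gamma)(\delta n+N_0)$ individuals, which is at most $\zeta n$ for small $\delta$ and large $n$. For any remaining $i$ and organic neighbor $j$, neither is eager and (9) holds in both directions. This gives all the stated properties. ∎

**Proof of Lemma 3.2.** Apply Lemma 3.1 with $\zeta=1/k$ to both networks, and let $i$ be typical in both.

All offers are at most $C/k\le1/2$. The offers of the organic neighbors of $i$ sum to $h_i(1+O(1/k))$, and $h_i,z_i\le C$. Using $-\log(1-x)=x+O(x^2)$, we obtain
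$$R_i=p_ie^{-h_i-z_i+O(\varepsilon)}.\tag{10}$$
If $j$ is an organic neighbor, then $R_ix_i\ge(1-x_j)\rho^{-4}\gamma$. Hence
$$R_ix_i\le\gamma e^{O(\varepsilon)},\qquad\text{and}\qquad R_ix_i=\gamma e^{O(\varepsilon)}\ \text{ if }m_i>0.\tag{11}$$
Both displays also hold with primes.

We claim that
$$h_i'+z_i'\ge h_i-O(\varepsilon).\tag{12}$$
If $d_i'\ge d_i$, then $h_i'=\mu_i(1-k/d_i')\ge h_i$. Otherwise $m_i>0$, so $p_i>0$ and $x_i'>x_i>0$. Then (11) gives $R_i'\le R_ie^{O(\varepsilon)}$, and (10) gives $h_i'+z_i'\ge h_i+z_i-O(\varepsilon)$. This proves (12).

For every individual define $t_i=(h_i'+z_i'-h_i)^+$. Since $\sum z_i'=\sum o_i'$,
$$\sum_i(h_i'+z_i'-h_i)=\sum_i(\mu_i-h_i)=n\beta.$$
The negative part of a summand is $O(\varepsilon)$ for individuals typical in both networks, by (12). It is at most $C$ for each of the at most $2n/k$ others. This proves (2). Together, (10) and (12) give (3).

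If $m_i=0$, then $h_i=0$ and (4) is immediate. Otherwise (11) gives
$$\gamma m_i=h_iR_ie^{O(\varepsilon)},\qquad\gamma k=o_iR_ie^{O(\varepsilon)},\qquad\gamma d_i'\ge(h_i+o_i)R_i'e^{-O(\varepsilon)}.$$
Subtract the second relation from the third. Since $h_iR_i'=O(1)$ by (3), this yields (4). ∎

**Proof of Proposition 3.3.** We combine the regular-graph construction of Dwork et al. (2024, 2025) with a monotone iteration.

For $A\in[0,1]$, let $f_i(A)$ be the largest $m\ge1$ such that
$$p_iA\,q(1-q)^{m-1}\ge\gamma,\qquad\text{where }q=q_i(k+m),$$
and let $f_i(A)=0$ if there is none. Since $mq(1-q)^{m-1}\le1$, we have $f_i\le1/\gamma$.

Both $f_i$ and $A_i(\mathbf m)=\prod_{j\in Q_i}(1-q_j(k+m_j))$ are nondecreasing. Iterating $\mathbf m\mapsto(f_i(A_i(\mathbf m)))_i$ from zero therefore reaches a fixed point. Fix it, and put $y_i=q_i(k+m_i+1)$.

Suppose that each $i$ has $m_i$ organic neighbors, all with offer equal to $x_i=q_i(k+m_i)$. Condition (b) holds by the definition of $f_i$. Dropping several organic links does not help either, since each deletion raises the value of those that remain. Dropping recommended links never helps. By the maximality of $m_i$,
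$$R_iy_i\le p_iA_i(1-y_i)^{m_i}y_i<\gamma.$$
Consider an unlinked pair with $y_j\le y_i$. Adding $j$ alone hurts $i$. Adding $j$ while dropping $s\ge1$ organic links is no better than dropping $s-1$ of them, since $y_j\le x_i$. So condition (a) holds.

It remains to realize the degrees. Dirac (1952) proved that a graph on $N\ge3$ vertices with minimum degree at least $N/2$ is Hamiltonian. So any set of even size at least $2(k+1/\gamma)+4$ supports $\lfloor1/\gamma\rfloor$ disjoint perfect matchings that avoid $Q$, chosen one after another.

In part (b), the iteration keeps $m_i$ constant on each class. Placing that many matchings on each class gives an equilibrium.

In part (a), sort the individuals with $m_i\ge1$ into classes by the value of $m_i$ and by which interval of length $\delta\gamma^2/2$ contains $x_i$. Discard one member of each odd class, and then every class that is too small. Give the discarded individuals no organic links, and place matchings on the remaining classes.

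Let $Z$ consist of the discarded individuals and their recommended neighbors. Its size is bounded in terms of $k,\gamma,\delta$. For individuals outside $Z$, the only departure from the ideal situation is that at most $1/\gamma$ neighbors' offers change, each by at most $\delta\gamma^2/2$. Each utility being compared changes by at most $\delta\gamma/2$, so we have a $\delta$-equilibrium for large $n$. ∎

### B.2 Deferred proofs for Section 4

All utilities in a $\delta$-equilibrium lie in $[-1,1]$. Hence Theorems 4.1 and 5.1 and Corollary 4.2 are trivial if $k<2C^2$. In their proofs we assume $k\ge2C^2$ and use Lemma 3.2. Its $2n/k$ exceptions, and all terms of size $O(\varepsilon n)$, are absorbed into $O(Cn/\sqrt k)$.

**Proof of Theorem 4.1.** Let $b_i=p_ie^{-h_i}\in[0,1]$, and let $b$ be its average over $S$. By (3) and (5),
$$w_S(E)\ge an(1-be^{-\beta})-O(Cn/\sqrt k).$$
If $b=0$ we are done. Otherwise, Jensen's inequality with weights $b_i$, followed by $b_i\le1$, $t_i\ge0$ and (2), gives
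$$\sum_{i\in S}b_ie^{-t_i}\ge abn\exp\Big(-\frac{\sum_{i\in S}b_it_i}{abn}\Big)\ge abn\,e^{-\beta/(ab)}-O(\varepsilon n).$$
So, by (3),
$$w_S(E')\le an\big(1-be^{-\beta/(ab)}\big)+O(\varepsilon n).$$
Now apply (1) with $t=\beta/(ab)$. If $\beta=0$, use $\alpha(a)\le1$ instead. The values of $\alpha$ are given by Lemma A.1. ∎

**Proof of Corollary 4.2.** By (3), (4) and $(1+h)e^{-h}\le1$, each non-exceptional individual has
$$u_i\ge1-e^{-\beta}-|z_i-\beta|-O(\varepsilon).$$
Sum over $S$ and use (5). Finally, $d_i\le k+1/\gamma$ gives $\beta\ge\bar\mu\,k\gamma/(1+k\gamma)$. ∎

**Proof of Theorem 4.3.** We use *seekers*, with $X_i=0$; *bystanders*, with $X_i=1$; and *donors*, with $p_i=0$ and $\mu_i=\mu$. An organic link benefits both endpoints only if both have $p_i>0$ and $\mu_i>0$. Nobody does, so each policy is its own unique equilibrium. We take $n$ such that all classes below have even size, and all nonempty ones are large.

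Given $N$ seekers and $N/s$ donors, where $s$ is an integer, link each of these seekers to $\lfloor k/s\rfloor$ donors and each donor to $s\lfloor k/s\rfloor$ of these seekers. Complete this to a $k$-policy using regular graphs within classes. Each of these seekers has risk
$$(1-\mu/k)^{\lfloor k/s\rfloor}\longrightarrow e^{-\mu/s}\qquad(k\to\infty).\tag{13}$$

(a) Choose a rational $b<1$ and $t>0$ whose ratio in (1) is within $\xi/2$ of $\alpha(a)$. Choose $s$ with $ab(1+1/s)\le1$. Take $abn$ seekers and $abn/s$ donors, with $\mu=st$ and $C=\lceil st\rceil$, and let the rest be bystanders. Let $S$ consist of the seekers and $(1-b)an$ others. By (13), an informed platform achieves $w_S/|S|\to1-be^{-t}$.

Now assign the types by a uniformly random permutation. Under any fixed policy, the neighbors of a seeker are a uniform $k$-subset of the other individuals. As $n\to\infty$, the expectation of $w_S/|S|$ tends to $1-b(1-abt/k)^k$, uniformly over policies. As $k\to\infty$ this tends to $1-be^{-abt}$. Averaging over the platform's distribution, some assignment does no better than this expectation.

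(b) Take $an/s$ donors with exactly one spare opportunity each, for a large integer $s$, and let the rest be seekers. Under any policy the seekers' total employment is at most $an/s$. So the $an$ worst-off seekers have total employment at most $\frac{a}{1-a/s}\cdot\frac{an}{s}$. By (13), another policy gives this group employment tending to $an(1-e^{-1/s})$. The ratio tends to $a$ as $s\to\infty$. ∎

**Proof of Proposition 4.4.** Let $n=(k^2+1)N$. There are $N$ *patrons*, who always receive $k+1$ opportunities, and $kN$ *brokers*, who receive $0$ or $k+1$ with equal probability. The other $k(k-1)N$ individuals are seekers.

An informed platform links each patron to $k$ brokers, each broker to one patron and $k-1$ seekers, and each seeker to one broker and $k-1$ seekers. Patrons and seekers have no organic links in equilibrium, so each patron's offer is $1$. Brokers then gain nothing from organic links. The policy is thus the unique equilibrium, and everyone has utility at least $1/2$.

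Now fix any policy and assign the types uniformly at random. Let $Y$ be the number of brokers recommended to a patron. Then $\mathbb EY\le kN\cdot kN/(n-1)\le N$. In any $\delta$-equilibrium, Lemma 3.1 with $\zeta=1/(k^2+1)$ leaves at most $N$ atypical individuals.

Consider a typical broker $i$ who is not recommended to a patron. Organic neighbors of $i$ have $p_j>0$, so they are not patrons either. All offers to $i$ are therefore at most $1/2$, and they sum to at most $k/2+\rho^3k/2\le3k$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, we have $R_i\ge4^{-3k}/2$. Hence
$$o_i=kx_i\le k\rho^3\gamma/R_i\le7k\,4^{3k}\gamma\le1.$$
It follows that $\sum_io_i\le kN+(Y+N)k/2+kN$, a bound whose expectation is at most $3kN$.

Typical seekers have no organic neighbors, so their total employment is at most $\sum_io_i$. There are at most $(k+2)N\le2kN$ other individuals. Expected employment is therefore at most $5kN\le5n/k$, even if the best $\delta$-equilibrium is always selected. Averaging over the platform's distribution gives the required assignment. ∎

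### B.3 Deferred proofs for Section 5

**Proof of Theorem 5.1.** Let $U_i,U_i'$ be the quantities of Lemma A.2 at $(p_i,h_i,o_i,t_i)$. Both lie in $[0,1]$, and $U_i\ge1-e^{-\beta}$. By (3) and (4), each non-exceptional individual satisfies
$$u_i(E)\ge U_i-|z_i-\beta|-O(\varepsilon),$$
$$u_i(E')\le U_i'+o_i|z_i-\beta|+O(\varepsilon)(1+o_i).$$

If $\beta>2$, then $U_i>3/4$. The theorem then follows from the first inequality, (5), and $u_i(E')\le1$.

If $\beta\le2$, then by (5) the errors in both inequalities sum to $O(Cn/\sqrt k)$. So it suffices to compare the $U_i$ with the $U_i'$.

Let $g_i=\theta(t_i-\beta)+\eta(o_i-\beta)$. Then $g_i\ge-\beta$ for all $i$, and $\sum_{i\in[n]}g_i\le O(\varepsilon n)$ by (2). Hence
$$\sum_{i\in S}g_i\le(1-a)n\beta+O(\varepsilon n).$$
Lemma A.2, together with $\beta e^{-\beta}\le1-e^{-\beta}\le U_i$, now gives
$$\frac34\sum_{i\in S}U_i'\le\sum_{i\in S}U_i+(1-a)n\beta e^{-\beta}+O(\varepsilon n)\le\frac1a\sum_{i\in S}U_i+O(\varepsilon n).$$
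Multiply by $a$. ∎

**Proof of Theorem 5.2.** If $\bar\mu=0$, networks do not affect employment and it is an equilibrium for everyone to pay $\tau$. So assume $\bar\mu>0$. Fix a small $\tau>0$ and an even $k_0>\max\{C/\gamma,10C/\tau\}$.

*Step 1: payoffs.* Fix a payment profile and put $r=\bar s/\bar\mu$. Let $I_{ij}$ indicate that the pair $ij$ is drawn, and let $D_j=Ls_j\bar s\ge L\tau^2$. Limits in this step are as $L\to\infty$, uniformly over $n\ge L$, populations and profiles.

The degree $d_j\ge1$ is within $k_0$ of $\sum_\ell I_{j\ell}$, a sum of independent indicators whose mean is within $1$ of $D_j$. Chernoff bounds give $\mathbb E|D_j/d_j-1|\to0$. The same holds conditionally on $I_{ij}=1$.

The variable $\sum_{j\ne i}I_{ij}\mu_j/D_j$ has mean $s_i/r-s_i\mu_i/(n\bar s)\le C/\tau$ and variance at most $C^2/(L\tau^3)$. By the previous paragraph, its $L^1$ distance from $\sum_{j\in N_i}\mu_j/d_j$ tends to zero; the $k_0$ fixed links contribute a vanishing amount. So by (6), for large $L$,
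$$\big|\mathbb ER_i-p_ie^{-s_i/r}\big|\le\tau/5.\tag{14}$$

A unilateral deviation changes $\bar s$ by at most $1/n$, and $1/r$ by at most $C/(\tau^2n)$. For large $n$, the payoff of $i$ from any payment $\sigma\in[\tau,1]$ is therefore within $\tau/2$ of $1+\bar s-\phi_i(\sigma/r)$, where
$$\phi_i(\lambda)=p_ie^{-\lambda}+r\lambda.$$

*Step 2: existence.* The convex function $\phi_i$ is minimized on $[0,\infty)$ at $\lambda_i^*=\max\{0,\log(p_i/r)\}$, and $r\lambda_i^*\le1/e$. So the payment $\max\{\tau,r\lambda_i^*\}$ minimizes $\phi_i(\sigma/r)$ over $\sigma\in[\tau,1]$.

As $r$ runs over $(0,\infty)$, the average of $\max\{\tau/r,\lambda_i^*\}$ passes continuously from $\infty$ to $0$. Choose $r$ where it equals $\bar\mu$. The corresponding payments have $\bar s=r\bar\mu$, so by Step 1 they form a $\tau$-Nash equilibrium.

*Step 3: all equilibria.* Take any $\tau$-Nash equilibrium and put $\lambda_i=s_i/r$, so that $\sum_i\lambda_i=n\bar\mu$. Comparing with the payment from Step 2 gives $\phi_i(\lambda_i)\le\phi_i(\lambda_i^*)+3\tau$.

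Let $P_i=p_ie^{-\lambda_i}$, $P_i^*=p_ie^{-\lambda_i^*}=\min\{p_i,r\}$ and $y=\lambda_i-\lambda_i^*$. Then
$$\phi_i(\lambda_i)-\phi_i(\lambda_i^*)=P_i^*(e^{-y}-1+y)+(r-P_i^*)y.$$
The last term is nonnegative, since $r>P_i^*$ forces $\lambda_i^*=0$. If $p_i>0$, the first term equals $\int_{P_i^*}^{P_i}\frac{v-P_i^*}{v}\,dv$, which is at least $\frac12(P_i-P_i^*)^2$. If $p_i=0$, then $P_i=P_i^*$. In both cases
$$|P_i-P_i^*|\le\sqrt{6\tau},\qquad r(\lambda_i-\lambda_i^*)\le3\tau+\sqrt{6\tau}.\tag{15}$$

*Step 4: comparison.* Let $\lambda_i'$ be the sum of the offers to $i$ in $E'$, and put $P_i'=p_ie^{-\lambda_i'}$. Then $\sum_i\lambda_i'\le n\bar\mu$, and (6) gives $R_i(E')\ge P_i'-C/k$. We claim that for every $c\ge0$,
$$\sum_i(P_i^*-c)^+\le\sum_i(P_i'-c)^++O(\sqrt\tau)\,n.\tag{16}$$

If $c\ge r$, the left side is zero. If $c<r$, then $\lambda_i^*$ minimizes $(p_ie^{-\lambda}-c)^++r\lambda$ over $\lambda\ge0$. Indeed, this function is nondecreasing when $p_i\le r$. When $p_i>r$, it is at least $\phi_i-c$, with equality at $\lambda_i^*$. Compare its values at $\lambda_i^*$ and $\lambda_i'$, sum over $i$, and use $\sum\lambda_i'\le\sum\lambda_i$ together with (15). This proves (16).

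The sum of the $m$ largest entries of a nonnegative vector $P$ is
$$\min_{c\ge0}\Big[mc+\sum_i(P_i-c)^+\Big].$$
By (14), (15) and (16), the $m$ largest expected risks in the game therefore sum to at most the $m$ largest risks in $E'$, plus $(O(\sqrt\tau)+C/k)n$. Choosing $\tau$ small in terms of $\xi$ proves the first assertion.

The second assertion is the case $m=n$, since payments and refunds cancel and no organic links form. ∎
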